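# Optimal Sparsifier Size for Monotone $k$-Submodular Functions of Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsifiers with error $\varepsilon$ usually have size proportional to $1/\varepsilon^2$, and so do those of Kudla and Živný for monotone $k$-submodular functions of low curvature. We determine how far their size bound can be improved when the summands have a fixed arity $a\ge2$. For every ground set size $n\ge a$, every $k$, every curvature bound $c$ and every $\varepsilon\le1/2$, we find the worst-case size of a smallest sparsifier up to a factor depending only on $a$. Quadratic growth in $c/\varepsilon$ is necessary until $c/\varepsilon$ reaches $n^{(a-1)/2}$. Beyond that point, for large $k$, the exponent drops to $2-2/a$, and over a wide range a logarithmic factor is unavoidable. We also show that preserving a sum of monotone submodular functions on sets of size at most $r$ has optimal exponent $2-2/r$, for fixed $r\ge2$ and a large ground set. Our bounds concern existence, not running time.

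## 1 Introduction

Benczúr and Karger [4] showed that the cuts of a graph can be approximated by a sparse reweighted subgraph. The optimal number of edges is now known to be $\Theta(n/\varepsilon^2)$ for $\varepsilon\ge n^{-1/2}$ [1, 3]. Rafiey and Yoshida [17] posed the same question for sums of submodular functions, and Kudla and Živný [12] extended it to $k$-submodular functions, which we now define.

Let $E$ be a set of $n$ *elements*, and let $[k]$ be a set of *labels*. We call the members of $U=E\times[k]$ *vertices*. An *assignment* is a set $A\subseteq U$ that gives each element at most one label. For assignments $A$ and $B$, let $A\sqcup B$ be obtained from $A\cup B$ by deleting both vertices of each element that has two labels. A function $f$ on assignments is *$k$-submodular* if
$$f(A\cap B)+f(A\sqcup B)\le f(A)+f(B).$$
For $k=1$ this is ordinary submodularity. The function is *monotone* if $A\subseteq B$ implies $f(A)\le f(B)$. It has *arity* at most $a$ if it depends on at most $a$ elements.

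Write $\Delta_uf(A)=f(A\cup\{u\})-f(A)$. A monotone $k$-submodular function has *curvature* at most $c\in[0,1]$ if
$$(1-c)\,\Delta_uf(\varnothing)\ \le\ \Delta_uf(A)\ \le\ \Delta_uf(\varnothing) \tag{1}$$
whenever $u\notin A$ and $A\cup\{u\}$ is an assignment. The right inequality always holds, and $c=1$ imposes no restriction.

Let $F=\sum_{i=1}^Nf_i$ with all $f_i$ non-negative. A vector $w\in\mathbb R^N$ is an *$\varepsilon$-sparsifier* if $F'=\sum_iw_if_i$ satisfies
$$(1-\varepsilon)F'(A)\le F(A)\le(1+\varepsilon)F'(A)\qquad\text{for all }A.$$
Its *size* is the number of non-zero entries. Sampling by the *peak contributions* $p_i=\max_{A:F(A)\ne0}f_i(A)/F(A)$ gives the following.

**Theorem 1 ([12]).** *There is an $\varepsilon$-sparsifier of size $O\big(\varepsilon^{-2}\,n\log(k+1)\sum_ip_i\big)$.*

For monotone $k$-submodular summands, comparison with singletons gives $\sum_ip_i\le nk+1$, as Kenneth and Krauthgamer [10] observed for $k=1$. Theorem 1 thus yields size $O(n^2k\log(k+1)/\varepsilon^2)$. In [12], low curvature is used to estimate the $p_i$, and the bound $O(n^2/\varepsilon^2)$ is derived for $k=1$ and bounded arity.

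Later work improved the dependence on $n$ for $k=1$. Building on the sparsification of sums of norms [7], Khanna, Putterman and Sudan [11] obtained size $\widetilde O(n/\varepsilon^2)$ for monotone summands. Reis and Rothvoss [19] removed the logarithms in the related $\ell_1$ problem. Bao, Cai, Chen, He and Zhang [2] considered sparsifiers that need only be accurate on sets of size at most $r$. They proved an upper bound of $O(nr\log n/\varepsilon^2)$ without monotonicity, and a lower bound of $\Omega(n)$ that holds even with it. All these upper bounds are quadratic in $1/\varepsilon$.

**Contributions.** Let $\sigma_a(n,k,c,\varepsilon)$ be the least $m$ such that every sum of non-negative monotone $k$-submodular functions on $n$ elements, each of arity at most $a$ and curvature at most $c$, has an $\varepsilon$-sparsifier of size at most $m$. Our main result determines this quantity.

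**Theorem 2.** *Fix $a\ge2$. Let $n\ge a$, $k\ge1$, $c\in[0,1]$ and $\varepsilon\in(0,1/2]$, and put*
$$\xi=\max\{1,c/\varepsilon\},\qquad \Lambda=\min\big\{\ln(3+\xi^2/n^{a-1}),\ n^{a-1}\big\}.$$
*Then, with constants depending only on $a$,*
$$\sigma_a(n,k,c,\varepsilon)=\Theta\Big(nk\cdot\min\big\{\xi^2,\ (n\Lambda\xi^2)^{1-1/a},\ (nk)^{a-1}\big\}\Big).$$
*The lower bound allows weights of either sign, and the upper bound uses non-negative weights.*

The first entry of the minimum is what one would expect from [1, 3, 19], and the last is the cost of an exact representation. The new phenomenon is the middle entry, which matters only when $k$ is unbounded. For example, when $a=2$, the optimal size has the order of the smaller of $n^2k^2$ and the following quantity.

| Range | Size |
|---|---|
| $1\le\xi\le\sqrt n$ | $nk\,\xi^2$ |
| $\sqrt n\le\xi\le2^n$ | $n^{3/2}k\,\xi\sqrt{\ln(3+\xi^2/n)}$ |
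| $\xi\ge2^n$ | $n^2k\,\xi$ |

Exponents below 2 are known for approximating zonoids in a fixed dimension [14]. Here they occur although the number $nk$ of vertices is arbitrarily large. The square root of a logarithm resembles the one in the discrepancy of small subsets of a two-coloured clique [6].

Our second result concerns ordinary set functions in the model of [2, 17]. It needs no assumption on the arity.

**Corollary 3.** *Fix $r\ge2$, and let $n\ge r$, $c\in[0,1]$ and $\varepsilon\in(0,1/2]$. Consider sums of non-negative monotone submodular functions of curvature at most $c$ on $n$ elements. If accuracy is required only on sets of size at most $r$, the worst-case size of a smallest $\varepsilon$-sparsifier is*
$$\Theta\big(n\cdot\min\{\xi^{2-2/r},\ n^{r-1}\}\big),$$
*with constants depending only on $r$.*

Section 2 constructs the hard instances, and Section 3 shows that they are the worst possible. Two auxiliary lemmas are proved in Appendix A. Throughout, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide factors depending only on $a$.

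## 2 The Core Construction

Our instances are disjoint unions of dense blocks, as in the lower bound for graph cuts [1]. A block has two parameters: an integer $q\ge1$ and a power of two $s\ge1$. Put
$$L=L(q,s)=\min\{\ln(2s),\ q^{a-1}\}.$$
Let $E_1,\dots,E_a$ be disjoint sets of $q$ elements, and let $U_j=E_j\times[s]$. A *scope* consists of one element from each $E_j$, and a *cell* consists of one vertex from each $U_j$. There are $D=(qs)^a$ cells, $s^a$ of them over each scope.

For a vector $Z$ indexed by cells and an assignment $A$, define
$$Z(A)=\sum_{\text{cells }T\subseteq A}Z_T,\qquad \|Z\|_*=\max_A|Z(A)|.$$

The key step is to find a constant fraction of the cells on which no choice of $Z$ cancels too well. It is proved in Section 2.3.

**Lemma 4.** *There are $\beta=\beta(a)>0$ and a set $J$ of at least $\beta D$ cells such that every $Z$ supported on $J$ satisfies*
$$\|Z\|_*\ \ge\ \beta\,\frac{\sqrt{q^{a+1}L}}{D}\,\|Z\|_1.$$

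We also need a standard embedding in the style of Kashin [9], proved in Appendix A.

**Lemma 5.** *There is an absolute constant $\gamma>0$ such that, for each $p\ge1$, some matrix $P\in\{0,1\}^{p\times d}$ with $\gamma p\le d\le p$ satisfies $\|Pz\|_1\ge\gamma p\|z\|_2$ for all $z\in\mathbb R^d$.*

### 2.1 One Block

Let $Q$ be a scope and $R$ a set of cells over $Q$. For an arbitrary set $B$ of vertices, write $B_Q=B\cap(Q\times[s])$ and define
$$f_{Q,R}(B)=|B_Q|-c\max\{|B_Q|-a,0\}-\tfrac c2\,\mathbf 1[B_Q\in R]. \tag{2}$$
The marginal gain of a new vertex of $Q\times[s]$ is

- $1$ if $|B_Q|\le a-2$;
- $1$ or $1-c/2$ if $|B_Q|=a-1$;
- $1-c/2$ or $1-c$ if $|B_Q|=a$;
- $1-c$ if $|B_Q|>a$.

Hence $f_{Q,R}$ is a non-negative monotone submodular set function of curvature at most $c$. Since $A\sqcup B\subseteq A\cup B$, its restriction to assignments is monotone $k$-submodular. This restriction has arity at most $a$ and curvature at most $c$.

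**Lemma 6.** *There are a constant $C_1=C_1(a)\ge1$ and a sum of $d\gtrsim(qs)^a$ functions of the form (2) with the following property. If $\varepsilon\le1/2$ and*
$$(c/\varepsilon)^2\ \ge\ C_1\,q^{a-1}s^a/L(q,s), \tag{3}$$
*then every $\varepsilon$-sparsifier has size greater than $d/2$.*

*Proof.* Take $J$ from Lemma 4, and let $J_Q$ be its set of cells over $Q$. Discard the scopes with $|J_Q|<\beta s^a/2$. At least $\beta D/2$ cells of $J$ remain.

For each remaining scope $Q$, take a matrix $P_Q$ from Lemma 5 with rows indexed by $J_Q$. Each column is the indicator of a set $R\subseteq J_Q$ and contributes the summand $f_{Q,R}$. The resulting sum $F$ has $d\ge\gamma\beta D/2$ summands.

Suppose that $w$ is an $\varepsilon$-sparsifier with at least $d/2$ zero entries. Let $z=w-\mathbf 1$, and let $z_Q$ be the part of $z$ belonging to $Q$. Define $Z$ to equal $P_Qz_Q$ on each remaining $J_Q$, and zero elsewhere. By (2), every assignment $A$ satisfies
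$$(F'-F)(A)=\sum_{u\in A}(F'-F)(\{u\})-\tfrac c2Z(A).$$
We have $|F'-F|\le2\varepsilon F$ on assignments, and $F(A)\le\sum_{u\in A}F(\{u\})\le ad$. Therefore
$$c\,\|Z\|_*\le8\varepsilon ad. \tag{4}$$

Let $o_Q\le s^a$ be the number of zero weights in scope $Q$. Then $\|z_Q\|_2\ge\sqrt{o_Q}\ge o_Qs^{-a/2}$, so Lemma 5 gives
$$\|Z\|_1\gtrsim\sum_Qs^a\,o_Q\,s^{-a/2}\ge s^{a/2}d/2.$$
By Lemma 4, $\|Z\|_*\gtrsim d\sqrt{L/(q^{a-1}s^a)}$. For large $C_1$, this contradicts (3) and (4). ∎

### 2.2 Many Blocks

With $X=\xi^2/n^{a-1}$, the expression in Theorem 2 equals
$$n^ak\cdot\min\{X,\ (\Lambda X)^{1-1/a},\ k^{a-1}\}. \tag{5}$$

*Proof of the lower bound in Theorem 2.* No summand can be dropped from $\sum_{u\in U}\mathbf 1[u\in A]$, so $\sigma_a\ge nk$. We may therefore assume $\xi^2\ge2C_1$, and in particular $\xi=c/\varepsilon$.

Suppose that $q\le n/a$ and $s\le k$ satisfy (3). Take $\lfloor n/(aq)\rfloor$ disjoint groups of $aq$ elements and $\lfloor k/s\rfloor$ disjoint groups of $s$ labels. Place a copy of the block on every product of an element group and a label group. On an assignment inside one block, all summands of other blocks vanish. A sparsifier of the whole sum thus restricts to a sparsifier of each block, and Lemma 6 gives
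$$\sigma_a\gtrsim nk\,(qs)^{a-1}. \tag{6}$$

Let $q_0=\lfloor n/a\rfloor$. If $\xi^2<2C_1q_0^{a-1}$, take $s=1$ and $q=\lfloor(\xi^2/(2C_1))^{1/(a-1)}\rfloor$. Condition (3) holds because $L(q,1)=\ln2>1/2$. Then (6) gives $\sigma_a\gtrsim nk\xi^2$.

Otherwise take $q=q_0$, and let $s\le k$ be the largest power of two satisfying (3). It exists because $s=1$ qualifies. Now (6) reads $\sigma_a\gtrsim n^ak\,s^{a-1}$. If $2s>k$, this is the last entry of (5). If $2s\le k$, then $2s$ violates (3), so
$$s^a\gtrsim X\min\{\ln(4s),\ n^{a-1}\}.$$
In particular $s^a\gtrsim X$, and hence $\ln(4s)\gtrsim\ln(3+X)$. It follows that $s^a\gtrsim\Lambda X$, which gives the middle entry of (5). ∎

### 2.3 Proof of Lemma 4

We use the following consequence of a theorem of Mendelson and Vershynin [15], derived in Appendix A.

**Lemma 7.** *For every $\delta>0$ there is $\beta'>0$ with the following property. Let $\mathcal V\subseteq\mathbb R^D$ be compact, convex and symmetric about the origin. Let $G$ be a standard Gaussian vector, and let $v=v(G)\in\mathcal V$ satisfy*
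$$\mu:=\mathbb E\langle G,v\rangle\ \ge\ \delta\sqrt{D\,\mathbb E\|v\|_2^2}\ >0.$$
*Then there is a set $J$ of at least $\beta'D$ coordinates such that $\max_{y\in\mathcal V}\langle y,Z\rangle\ge\beta'(\mu/D)\|Z\|_1$ for every $Z$ supported on $J$.*

*Proof of Lemma 4.* A *signed labelling* of $E_j$ is a vector $x_j\in\{0,\pm1\}^{U_j}$ with exactly one non-zero entry for each element. Let $\mathcal V$ be the convex hull of all tensors $x_1\otimes\dots\otimes x_a$ of signed labellings. Splitting each $x_j$ into its positive and negative parts shows that
$$\max_{y\in\mathcal V}\langle y,Z\rangle\le2^a\|Z\|_*. \tag{7}$$
We construct $v(G)$ by labelling the first $a-1$ parts at random and the last part greedily.

*The vector $v$.* Let $g$ be the largest power of two such that $g^2\le s$ and $\lambda:=\ln(2g)\le q^{a-1}$. The value $g=1$ qualifies. By maximality, either $2\lambda>\ln s$ or $2\lambda\ge\ln(4g)>q^{a-1}$. As $\lambda\ge\ln2$, both cases give $\lambda\ge L/3$. Divide the $s$ vertices of each element of $E_a$ into groups of size $g$.

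Let
$$Y=q^{-(a-1)/2}\,x_1\otimes\dots\otimes x_{a-1},$$
where the $x_j$ are independent uniformly random signed labellings. This is a unit vector. For $u\in U_a$, let $G_u$ be the slice of $G$ with last coordinate $u$. Set $\vartheta_u(Y)=\operatorname{sgn}\langle G_u,Y\rangle$ if $u$ maximises $|\langle G_u,Y\rangle|$ in its group, and $\vartheta_u(Y)=0$ otherwise. Ties have probability zero.

Choosing a uniformly random group for each element shows that $(g/s)\vartheta(Y)$ is an average of signed labellings. Hence
$$v=\frac gs\,q^{(a-1)/2}\,v'\in\mathcal V,\qquad\text{where }v'=\mathbb E_Y[Y\otimes\vartheta(Y)].$$
There are $qs/g$ groups, and the expected largest absolute value of $g$ independent standard Gaussians is $\gtrsim\sqrt\lambda$. Thus
$$\mathbb E\langle G,v'\rangle\gtrsim\frac{qs}g\sqrt\lambda. \tag{8}$$

*The second moment.* Let $Y'$ be an independent copy of $Y$, built from $x_1',\dots,x_{a-1}'$, and let $\zeta=\langle Y,Y'\rangle$. Then
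$$\mathbb E\|v'\|_2^2=\sum_{u\in U_a}\mathbb E_{Y,Y'}\big[\zeta\,\mathbb E_G[\vartheta_u(Y)\vartheta_u(Y')]\big].$$
Fix $u$, $Y$ and $Y'$. The inner products of $Y$ and of $Y'$ with the slices in the group of $u$ form two $\zeta$-correlated standard Gaussian vectors in $\mathbb R^g$. As a function of such a vector, $\vartheta_u=\mathbf 1_B-\mathbf 1_{-B}$ for a set $B$ of Gaussian measure $p=1/(2g)$.

Let $\pi(\zeta)$ be the probability that both vectors lie in $B$. By the Hermite expansion, $\pi$ is a power series with non-negative coefficients and constant term $p^2$. Gaussian hypercontractivity [16, Chapter 11] gives $\pi(t)\le p^{2/(1+t)}\le p^{2-2t}$ for $t\in[0,1]$. Consequently,
$$\big|\mathbb E_G[\vartheta_u(Y)\vartheta_u(Y')]\big|=2|\pi(\zeta)-\pi(-\zeta)|\le4\big(\pi(|\zeta|)-p^2\big)\le g^{-2}\big(e^{2\lambda|\zeta|}-1\big).$$
Using $e^t-1\le te^t$, we obtain
$$\mathbb E\|v'\|_2^2\le\frac{2\lambda qs}{g^2}\,\mathbb E\big[\zeta^2e^{2\lambda|\zeta|}\big]. \tag{9}$$

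For $j<a$, let $N_j$ count the elements on which $x_j$ and $x'_j$ use the same label. These are independent $\mathrm{Bin}(q,1/s)$ variables. Given the labels, $\langle x_j,x_j'\rangle$ is a sum of $N_j$ independent signs. Hence
$$|\zeta|\le q^{-(a-1)}\prod_jN_j,\qquad\mathbb E[\zeta^2\mid\text{labels}]=q^{-2(a-1)}\prod_jN_j.$$
If some $N_j$ is zero, then $\zeta=0$. Otherwise, telescoping gives $\prod_jN_j\le1+q^{a-2}\sum_j(N_j-1)$. Since $\lambda\le q^{a-1}$, this implies
$$2\lambda|\zeta|\le2+t\sum_j(N_j-1),\qquad\text{where }t=2\lambda/q.$$
By Jensen's inequality and $e^{qt}=4g^2\le4s$,
$$\mathbb E\big[N_je^{t(N_j-1)}\big]=\frac qs\Big(1-\frac1s+\frac{e^t}s\Big)^{q-1}\le\frac qs\Big(1-\frac1s+\frac{e^{qt}}s\Big)\le\frac{5q}s.$$
Therefore $\mathbb E[\zeta^2e^{2\lambda|\zeta|}]\le e^2\big(5/(qs)\big)^{a-1}$.

*Conclusion.* Substituting into (9) gives $D\,\mathbb E\|v'\|_2^2\lesssim\lambda(qs/g)^2$. Together with (8), this verifies the hypothesis of Lemma 7 for $v$, with $\delta$ depending only on $a$. Moreover, (8) gives $\mu\gtrsim\sqrt{q^{a+1}L}$. Lemma 7 and (7) finish the proof. ∎

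## 3 The Matching Upper Bound

We work in a setting that covers both Theorem 2 and Corollary 3. Let $U$ be any set of $M$ vertices. Let $\mathcal A$ be a family of subsets of $U$, each of size at most $n$, that contains the singletons and is closed under taking subsets.

Call $f:\mathcal A\to\mathbb R_{\ge0}$ *admissible* if it is monotone, satisfies (1), and every $A\in\mathcal A$ contains at most $a$ vertices $u$ with $\Delta_uf(\varnothing)>0$. For a sum $F$ of admissible functions $f_i$, write
$$\alpha_{iu}=\Delta_uf_i(\varnothing),\qquad S_u=\sum_i\alpha_{iu},\qquad S(A)=\sum_{u\in A}S_u.$$
Since $f_i(A)\ge\alpha_{iu}$ for each $u\in A$, we have $S(A)\le aF(A)$.

As in [18, 19], we repeatedly remove a constant fraction of the summands by partial colouring. The next lemma, proved in Section 3.2, describes one round.

**Lemma 8.** *Let $V$ and $\eta$ be chosen in one of the following ways:*

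1. *$V=1$ and $\eta=1$;*
2. *$V=n2^{j_0}$ and $\eta=\sqrt{(j_0+1)2^{-j_0}}$, for an integer $j_0\ge0$;*
3. *$V\ge1$ and $\eta=V^{-1/2}$, provided that $n=a$.*

*Let $f_1,\dots,f_m$ be admissible, with $m\ge200MV^{a-1}$. Then some $x\in[-1,1]^m$ has at least $m/8$ entries equal to $-1$, satisfies $\sum_ix_i\alpha_{iu}=0$ for all $u$, and obeys*
$$\Big|\sum_ix_if_i(A)\Big|\lesssim c\,\eta\sqrt{M/m}\;S(A)\qquad\text{for all }A\in\mathcal A.$$

**Corollary 9.** *For $V$ and $\eta$ as in Lemma 8, every sum of admissible functions has an $\varepsilon$-sparsifier on $\mathcal A$ with non-negative weights and size $O\big(M(V^{a-1}+\eta^2\xi^2)\big)$.*

*Proof.* Let $m_0=C_2M(V^{a-1}+\eta^2\xi^2)$, with $C_2=C_2(a)\ge200$. While at least $m_0$ summands remain, apply Lemma 8, replace $f_i$ by $(1+x_i)f_i$, and drop the summands with $x_i=-1$. This preserves admissibility and every $S_u$.

The number of summands falls by a factor of at least $8/7$ per round. The errors are therefore dominated by a geometric series, with total $O(c\eta\sqrt{M/m_0})\,S(A)$. For large $C_2$, this is at most $\varepsilon F(A)/2$, which suffices. ∎

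*Proof of the upper bound in Theorem 2.* Take $\mathcal A$ to be the assignments, so that $M=nk$. Choice 1 in Corollary 9 gives size $O(nk\xi^2)$, the first entry of (5). The summands lie in a vector space of dimension $O((nk)^a)$, so Carathéodory's theorem for cones gives the last entry.

For the middle entry we may assume $X\ge1$, since otherwise the first entry is smaller. We treat the two terms in the definition of $\Lambda$ separately.

First, use choice 2 with $s=2^{j_0}$ within a factor of two of $(X\ln(3+X))^{1/a}$. The size is
$$O\Big(n^ak\big(s^{a-1}+X\ln(2s)/s\big)\Big)=O\Big(n^ak\,\big(X\ln(3+X)\big)^{1-1/a}\Big).$$

Second, assign each summand to a set of $a$ elements containing those on which it depends. Sparsify each of the $\binom na$ resulting sums separately, using choice 3 with $M=ak$ and $V=\xi^{2/a}$. The total size is
$$O(n^ak\,\xi^{2-2/a})=O\big(n^ak\,(n^{a-1}X)^{1-1/a}\big).$$
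The smaller of these two bounds is the middle entry. ∎

*Proof of Corollary 3.* For the upper bound, let $U$ be the ground set and $\mathcal A$ its subsets of size at most $r$. All summands are admissible with $a=r$, and choice 3 applies because the sets in $\mathcal A$ have size at most $a$. Taking $V=\xi^{2/r}$ gives size $O(n\xi^{2-2/r})$. Carathéodory's theorem gives size $|\mathcal A|=O(n^r)$.

For the lower bound, use the instances of Section 2 with $a=r$, with $r$ elements and with $\lfloor n/r\rfloor$ labels. Their summands are monotone submodular set functions of curvature at most $c$ on at most $n$ vertices. Every assignment has size at most $r$, so the lower bound of Theorem 2 applies. ∎

### 3.1 Preliminaries

We use the partial colouring lemma of Lovett and Meka. The form below follows from [13, Theorem 4] by compactness.

**Theorem 10 ([13]).** *Let finitely many vectors $v_t\in\mathbb R^I$ and thresholds $\lambda_t\ge0$ satisfy $\sum_t\exp(-\lambda_t^2/16)\le|I|/16$. Then some $x\in[-1,1]^I$ has at least $|I|/2$ entries in $\{\pm1\}$ and satisfies $|\langle x,v_t\rangle|\le\lambda_t\|v_t\|_2$ for all $t$.*

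We call $\exp(-\lambda_t^2/16)$ the *cost* of the $t$-th constraint. Constraining only connected sets of vertices, in the manner of Bilu and Linial [5], would lose a logarithm in part of our range. We use the strong components of Benczúr and Karger [4] instead.

Let $H$ be a graph with edge weights $\omega\ge0$ and vertex weights $\nu_u\ge1$. Put
$$\theta(u)=\sum_{v:\,uv\in H}\frac{\omega(uv)}{\nu_v},\qquad\ell(u)=1+\theta(u)+\ln\nu_u,\qquad\ell(K)=\sum_{u\in K}\ell(u).$$
For an integer $j\ge0$, a non-empty set $K$ is *$j$-strong* if every cut of $H[K]$ has weight at least $2^{-j}$. Singletons are $j$-strong. Let $\mathcal P_j(B)$ be the family of maximal $j$-strong subsets of $B$.

Part (a) of the next lemma is from [4]. The first half of the proof of (b) adapts Karger's contraction argument [8].

**Lemma 11.**

*(a) The family $\mathcal P_j(B)$ partitions $B$, and the edges between its parts have total weight at most $2^{-j}|B|$.*

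*(b) For every vertex $y$, we have $\sum_K\exp(-(j+1)\ell(K))\le1$, where $K$ ranges over the $j$-strong sets containing $y$.*

*Proof.* (a) Repeatedly split a piece along a cut of weight less than $2^{-j}$. There are fewer than $|B|$ splits, no $j$-strong set is ever split, and the final pieces are $j$-strong.

(b) Define the weight of a tree to be the product of its edge weights. Let $K$ be $j$-strong with $|K|=t$. Build a spanning tree of $K$ by successively adding edges that join two current components. When $p\ge2$ components remain, the available edges have total weight at least $p2^{-j-1}$. Each tree arises in $(t-1)!$ orders. So the spanning trees of $K$ have total weight at least
$$\frac1{(t-1)!}\prod_{p=2}^tp\,2^{-j-1}\ \ge\ 2^{-(j+1)t}. \tag{10}$$

Now multiply the weight of each tree by $\prod_ue^{-\theta(u)}/\nu_u$, taken over its vertices. Let $\Sigma_u^{(d)}$ be the total modified weight of the trees in $H$ rooted at $u$ with depth at most $d$. We claim that $\Sigma_u^{(d)}\le1/\nu_u$. This is clear for $d=0$. Choosing the children of $u$ and their subtrees gives, by induction,
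$$\Sigma_u^{(d)}\le\frac{e^{-\theta(u)}}{\nu_u}\prod_{v:\,uv\in H}\Big(1+\frac{\omega(uv)}{\nu_v}\Big)\le\frac1{\nu_u}.$$
Taking $u=y$ and $d$ large, and using (10), we get
$$\sum_K2^{-(j+1)|K|}\prod_{u\in K}\frac{e^{-\theta(u)}}{\nu_u}\le1.$$
Each term is at least $\exp(-(j+1)\ell(K))$. ∎

### 3.2 Proof of Lemma 8

The plan is to preserve the strongest interactions between vertices exactly, and to control the remaining ones along strong components.

**Normalisation.** A vertex with $S_u=0$ affects no summand, and we ignore it. For every other vertex, let its *height* $h_u$ be the integer power of two with $S_u\le h_u<2S_u$. Write $h(A)=\sum_{u\in A}h_u\le2S(A)$.

Put $\rho=2M/m$, and let $I$ be the set of indices $i$ with $\sum_u\alpha_{iu}/h_u\le\rho$. By Markov's inequality, $|I|\ge m/2$. We set $x_i=0$ outside $I$. Define the symmetric matrix
$$\Gamma_{uv}=\frac1\rho\sum_{i\in I}\frac{\alpha_{iu}\alpha_{iv}}{h_uh_v}.$$
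It satisfies $\sum_v\Gamma_{uv}\le1$ for every $u$.

**Interactions.** Write $f_i(A)=\sum_{T\subseteq A}\widehat f_i(T)$ by Möbius inversion. For $|T|\ge2$ and $u\in T$,
$$\widehat f_i(T)=\sum_{B\subseteq T\setminus\{u\}}(-1)^{|T|-1-|B|}\big(\Delta_uf_i(B)-\alpha_{iu}\big).$$
Hence (1) gives
$$|\widehat f_i(T)|\le2^{|T|}c\min_{u\in T}\alpha_{iu}. \tag{11}$$
In particular, $\widehat f_i(T)=0$ when $|T|>a$.

Call $T\in\mathcal A$ a *tuple* if $2\le|T|\le a$, and let $\varphi_T=(\widehat f_i(T))_{i\in I}$. Suppose that $\mathcal T$ is a family of tuples inside one set $A\in\mathcal A$, and that each of them contains a pair from a set $\Pi$ of pairs of vertices. Then
$$\Big\|\sum_{T\in\mathcal T}\varphi_T\Big\|_2^2\le16^ac^2\rho\sum_{uv\in\Pi}h_uh_v\Gamma_{uv}. \tag{12}$$
Indeed, by (11) and admissibility, coordinate $i$ of the sum has at most $2^a$ non-zero terms. Each has square at most $4^ac^2\sum_{uv\in\Pi}\alpha_{iu}\alpha_{iv}$. Summing over $i$ gives (12).

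**Exact constraints.** For each tuple $T$, fix a vertex $y(T)\in T$ of least height, and let
$$\Gamma(T)=\min_{v\in T\setminus\{y(T)\}}\Gamma_{y(T)v}.$$
By (11), $\Gamma(T)>0$ whenever $\varphi_T\ne0$. For $t\ge1$, each row of $\Gamma$ has fewer than $t$ entries exceeding $1/t$. Thus
$$\#\{T:\Gamma(T)>1/t\}\le M\sum_{b=1}^{a-1}\frac{t^b}{b!}\le2Mt^{a-1}. \tag{13}$$

Call $T$ *frozen* if $\Gamma(T)>1/V$, and *free* otherwise. We impose threshold zero on the vector $(f_i(\varnothing))_{i\in I}$, on the vectors $(\alpha_{iu})_{i\in I}$, and on $\varphi_T$ for every frozen $T$. These constraints cost at most $4MV^{a-1}$. They ensure that $\sum_ix_i\alpha_{iu}=0$ and
$$\sum_ix_if_i(A)=\sum_{\text{free }T\subseteq A}\langle x,\varphi_T\rangle. \tag{14}$$

Below we add constraints of cost at most $2MV^{a-1}$. As $6MV^{a-1}\le m/32\le|I|/16$, Theorem 10 applies. It gives at least $m/4$ entries in $\{\pm1\}$. After replacing $x$ by $-x$ if necessary, at least $m/8$ entries equal $-1$. It remains to choose the additional constraints so that (14) is $O(c\eta\sqrt\rho\,h(A))$ in absolute value.

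**Choice 3.** A free tuple with $\varphi_T\ne0$ has a unique level $j\ge1$ such that $2^{-j}/V<\Gamma(T)\le2^{1-j}/V$. Give $\varphi_T$ the threshold $4\sqrt{aj}$. By (13), the cost is at most
$$\sum_{j\ge1}2M(2^jV)^{a-1}e^{-aj}\le2MV^{a-1}.$$
Applying (12) to the single tuple $T$ gives
$$|\langle x,\varphi_T\rangle|\lesssim c\sqrt{j2^{-j}\rho/V}\;h(T)\le c\sqrt{\rho/V}\;h(T).$$
Since $|A|\le a$, the sum (14) has at most $2^a$ terms, and the required bound follows.

**Choices 1 and 2: the graphs.** For choice 1, set $j_0=0$. For each height $W$ that occurs, define a graph $H_W$ on $U_W=\{u:h_u\ge W\}$. Its edges are the pairs $uv$ with $\min\{h_u,h_v\}=W$, and its weights are
$$\nu_u=h_u/W,\qquad\omega(uv)=\nu_u\nu_v\Gamma_{uv}.$$
Let $\theta_W$, $\ell_W$ and $\mathcal P_j^W$ be the objects of Section 3.1 for this graph.

Every pair of vertices is an edge of exactly one $H_W$, so $\sum_{W\le h_u}W\theta_W(u)\le h_u\sum_v\Gamma_{uv}\le h_u$. Since heights are powers of two, also $\sum_{W\le h_u}W(1+\ln(h_u/W))\le4h_u$. Consequently,
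$$\sum_WW\,\ell_W(A\cap U_W)\le5h(A). \tag{15}$$

**Choices 1 and 2: the constraints.** For $K\in\mathcal A$, let $\psi_W(K)$ be the sum of $\varphi_T$ over the free tuples $T\subseteq K$ with $h_{y(T)}=W$. For $j\ge j_0$ and a set $K\in\mathcal A$ that is $j$-strong in $H_W$, define
$$\delta_{W,j}(K)=\begin{cases}\psi_W(K)&\text{if }j=j_0,\\[2pt] \psi_W(K)-\sum_{K'\in\mathcal P^W_{j-1}(K)}\psi_W(K')&\text{if }j>j_0.\end{cases}$$
Only finitely many of these vectors are non-zero. Give each non-zero one the threshold $\sqrt{32(j+1)\ell_W(K)}$.

If $\delta_{W,j}(K)\neq0$, then $K$ contains a vertex $y$ of height $W$. For fixed $y$ and $j$, Lemma 11(b) and $\ell_W(K)\ge1$ bound the cost of these constraints by $e^{-(j+1)}$. Their total cost is therefore at most $M$.

The partitions $\mathcal P_j^W(A\cap U_W)$ become coarser as $j$ grows. For large $j$, their parts are the components formed by the edges of positive weight. Every non-zero term of $\psi_W(A)$ comes from a tuple inside one such component, because $\Gamma(T)>0$. Telescoping therefore turns (14) into
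$$\sum_ix_if_i(A)=\sum_{j\ge j_0}\ \sum_W\ \sum_{K\in\mathcal P_j^W(A\cap U_W)}\langle x,\delta_{W,j}(K)\rangle. \tag{16}$$

**The levels $j>j_0$.** Each tuple contributing to $\delta_{W,j}(K)$ contains an edge of $H_W$ from $y(T)$ to another part of $\mathcal P^W_{j-1}(K)$. On edges of $H_W$ we have $h_uh_v\Gamma_{uv}=W^2\omega(uv)$. So (12) and Lemma 11(a) give
$$\|\delta_{W,j}(K)\|_2^2\lesssim c^2\rho\,W^2\,2^{-j}|K|.$$
Since $|K|\le\ell_W(K)$, the constraint on this vector implies
$$|\langle x,\delta_{W,j}(K)\rangle|\lesssim c\sqrt{\rho(j+1)2^{-j}}\;W\ell_W(K).$$
By (15), the total contribution of these levels to (16) is
$$O\big(c\sqrt{\rho(j_0+1)2^{-j_0}}\;h(A)\big)=O\big(c\eta\sqrt\rho\,h(A)\big).$$

**The level $j_0$ in choice 1.** Every edge of $H_W$ has an endpoint with $\nu=1$. Hence the edges inside $K$ have total weight at most $\sum_{u\in K}\theta_W(u)\le\ell_W(K)$. Applying (12) to all these edges gives
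$$|\langle x,\psi_W(K)\rangle|\lesssim c\sqrt\rho\;W\ell_W(K).$$
By (15), the total is $O(c\sqrt\rho\,h(A))$.

**The level $j_0$ in choice 2.** Let $t_W(K)$ be the number of vertices of height $W$ in $K$. Every tuple contributing to $\psi_W(K)$ is free, so it contains a pair $yv$ with $h_y=W$ and $\Gamma_{yv}\le1/V$. By (12),
$$\|\psi_W(K)\|_2^2\lesssim c^2\rho\,W\,t_W(K)\,h(A)/V.$$
Summing over $W$ and $K\in\mathcal P^W_{j_0}(A\cap U_W)$, we have $\sum_{W,K}t_W(K)\le|A|\le n$. By Cauchy–Schwarz and (15), the contribution of this level is at most a constant times
$$c\sqrt{\frac{(j_0+1)\rho\,h(A)}V}\ \sum_{W,K}\sqrt{W\ell_W(K)\,t_W(K)}\ \lesssim\ c\sqrt{\frac{(j_0+1)\rho\,n}V}\;h(A)=c\,\eta\sqrt\rho\,h(A).$$
This completes the proof of Lemma 8. ∎

## A Proofs of Lemma 5 and Lemma 7

*Proof of Lemma 5.* For $p$ below any fixed constant, the identity matrix works with a small enough $\gamma$. For larger $p$, put $p'=\lfloor p/2\rfloor$ and $d=\lfloor\gamma_0p'\rfloor$, where $\gamma_0>0$ is a small constant. Let $P'$ be a $p'\times d$ matrix of independent random signs.

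Fix a unit vector $z$. By the Paley–Zygmund inequality, each entry of $P'z$ has absolute value at least $1/2$ with probability at least $3/16$. By Hoeffding's inequality, $\|P'z\|_1\ge p'/16$ except with probability $e^{-p'/128}$.

With probability at least $1/2$, the operator norm of $P'$ is at most $C\sqrt{p'}$, for an absolute constant $C$. In that case $\|P'z\|_1\le Cp'\|z\|_2$ for all $z$. The unit sphere has a $1/(32C)$-net of size at most $(1+64C)^d$. For small $\gamma_0$ and large $p$, a union bound over this net yields a matrix with $\|P'z\|_1\ge p'\|z\|_2/32$ for all $z$.

Write $P'=P^+-P^-$ with $P^\pm\in\{0,1\}^{p'\times d}$. Let $P$ consist of the rows of $P^+$ and $P^-$, with a zero row added if $p$ is odd. Then $\|Pz\|_1\ge\|P'z\|_1$. ∎

A set $\mathcal W\subseteq\mathbb R^D$ *$t$-shatters* a set $J$ of coordinates if there are levels $(b_i)_{i\in J}$ with the following property. For each $J'\subseteq J$, some $y\in\mathcal W$ has $y_i\ge b_i+t$ on $J'$ and $y_i\le b_i$ on $J\setminus J'$. Let $\mathrm{vc}(\mathcal W,t)$ be the largest size of such a set $J$.

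Theorem 15 of [15] states that, for $\mathcal W\subseteq[-1,1]^D$ and $\mathcal E=\mathbb E\sup_{y\in\mathcal W}\langle G,y\rangle$,
$$\mathcal E\le C\sqrt D\int_{c_0\mathcal E/D}^1\sqrt{\mathrm{vc}(\mathcal W,t)\ln(2/t)}\,dt,$$
where $C,c_0>0$ are absolute constants. Since $\mathrm{vc}$ is non-increasing in $t$, it follows that, for $\kappa>0$,
$$\mathcal E\ge\kappa D\quad\Longrightarrow\quad\mathrm{vc}(\mathcal W,c_0\kappa)\gtrsim\kappa^2D. \tag{17}$$

*Proof of Lemma 7.* Rescale so that $\mathbb E\|v\|_2^2=D$. Then $\delta D\le\mu\le D$. Let $\tau=8/\delta^2$, and write $\bar y$ for the vector obtained by clipping every coordinate of $y$ to $[-\tau,\tau]$.

The set $B=\{i:|v_i|>\tau\}$ has expected size at most $D/\tau^2$. By Hölder's inequality,
$$\mathbb E|\langle G,v-\bar v\rangle|\le\Big(\mathbb E\sum_iG_i^4\Big)^{1/4}(\mathbb E|B|)^{1/4}\big(\mathbb E\|v\|_2^2\big)^{1/2}\le\frac{3^{1/4}D}{\sqrt\tau}\le\frac{\delta D}2.$$
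Thus (17) applies to $\mathcal W=\{\bar y/\tau:y\in\mathcal V\}$ with $\kappa=\delta/(2\tau)$. It gives a set $J$ of size $\gtrsim\kappa^2D$ that is $c_0\kappa$-shattered by $\mathcal W$.

Let $Z$ be supported on $J$. Applying the shattering property to $J'=\{i:Z_i>0\}$ and to its complement in $J$ gives $y,y'\in\mathcal V$ such that
$$Z_i(\bar y_i-\bar y_i')\ge c_0\kappa\tau|Z_i|\qquad\text{for all }i\in J.$$
Clipping is monotone and $1$-Lipschitz, so the same inequalities hold for $y_i-y_i'$. Finally, $(y-y')/2\in\mathcal V$ by convexity and symmetry, and
$$\big\langle(y-y')/2,\,Z\big\rangle\ge\frac{c_0\delta}4\|Z\|_1\ge\frac{c_0\delta}4\cdot\frac\mu D\,\|Z\|_1.\qquad∎$$
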